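\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{From Local Marginals to Macro Effects:\\ A Phase Transition under Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent variables separate what can be seen locally from what can be identified globally. In a sparse causal graph without them, the marginals of small neighborhoods determine every causal effect. The recent L2C framework seeks a passage from local information to cluster-level effects when latent variables are present. We show that such a passage undergoes a phase transition in the strength $\theta$ of the mechanisms. Consider binary variables on a graph of bounded degree. If $\theta$ is below a constant depending only on the degree, the marginals on connected sets of $k$ variables determine every identifiable macro effect up to an error of $\theta^{\Omega(k)}$ per outcome variable. This holds regardless of the number of variables, the size of the districts, and the depth of the identifying formula, and the rate is optimal. In contrast, for a suitable constant degree and a constant $\theta<1$, there are maximal ancestral graphs on $n$ variables carrying two models that agree on every set of fewer than $n/72$ variables, although the effect is $0$ in one and at least $0.99$ in the other. The effect is identified by back-door adjustment on five clusters. For every fixed $\theta$, a large enough constant degree forces marginals on $\Omega(n/\log n)$ variables.
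\end{abstract}

\section{Introduction}

Causal identification expresses the result of an intervention through the observational distribution \cite{pearl}. For graphs with latent variables, complete algorithms are known \cite{tian,shpitser,nested}. Their input is the joint distribution of all observed variables, and their output may contain arbitrarily deep nestings of sums and ratios. Neither is easy to handle in high dimensions.

Two lines of work reduce this burden. Local methods examine the marginal distribution around one variable at a time \cite{xie,lcs,locals}. Cluster-level methods group the variables and reason on the smaller graph of groups \cite{anand,ferreira,yvernes}. The L2C framework of Li \cite{l2c} combines the two. It learns structure from local marginals, keeps three representatives per cluster, and derives a macro effect by a cluster-level calculus.

One step of that pipeline is still global, since the final formula is evaluated on the joint distribution of entire clusters. We ask whether this step can be made local too. We grant the analyst the true graph and the exact marginals of all small neighborhoods. In our lower bounds we also grant the marginal of every possible choice of representatives. Without latent variables, this information determines all effects on a sparse graph. With latent variables, the answer depends on the \emph{strength} $\theta<1$, which bounds the mean of each $\pm1$ variable given all of its causes. Our contributions are as follows.

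1) We prove that weak mechanisms make identification local. On graphs of degree $d$ with $\theta\le\theta_0(d)$, marginals on connected sets of $k$ variables determine \emph{every} identifiable macro effect up to $\theta^{\Omega(k)}$ per outcome variable (Theorem~\ref{thm:local}). The main tool is a weighted norm of the discrepancy between two models that no step of the identification algorithm can increase. The rate is optimal up to the constant in the exponent (Theorem~\ref{thm:rate}).

2) We prove that no fixed strength is weak enough for all degrees. Once $d\ge2000\,\theta^{-6}$, an effect of constant size can be invisible on all sets of $\Omega(n/\log n)$ variables and on all neighborhoods of that radius (Theorem~\ref{thm:tube}).

3) We obtain a lower bound of the largest possible order. At a constant degree and a constant strength below one, marginals on fewer than $n/72$ variables cannot distinguish an effect of $0$ from an effect of $0.99$ (Theorem~\ref{thm:linear}). The number of representatives needed to evaluate a macro effect is therefore $\Theta(n)$ in the worst case, even for five clusters.

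\section{Related Work}

Our question touches the stability of identification, local causal learning, and cluster-level reasoning. We review these in turn and then credit the techniques we use.

\textbf{Identification and Its Stability.} We use the factorization of Tian and Pearl \cite{tian} and the fixing criterion of Richardson et al.\ \cite{nested}. Schulman and Srivastava \cite{schulman} show that identification can have a condition number exponential in a power of $n$, and Gordon et al.\ \cite{gordon} give upper bounds on this number. Both study relative perturbations of the full joint distribution. The closest positive results are those of Bhattacharyya et al.\ \cite{bhatt20,bhatt22}, who learn interventional distributions under strong positivity when the in-degree and the size of every district are bounded. Theorem~\ref{thm:local} assumes bounded degree and weak mechanisms, and allows districts of any size.

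\textbf{Local Causal Learning.} Local structure learning \cite{xie,locals} and local covariate selection \cite{lcs} handle latent variables through Markov blankets. A blanket contains a whole district, so it can have linear size in a graph of bounded degree. Our lower bounds show that regions of this size can be unavoidable. Budroni et al.\ \cite{budroni} study when limited marginals fail to distinguish causal structures. In our setting the structure is given, and the unknown is the value of an identifiable effect.

\textbf{Cluster-Level Reasoning.} Anand et al.\ \cite{anand} develop identification in cluster DAGs, with cyclic extensions in \cite{ferreira,yvernes}. Nyk\"anen et al.\ \cite{nykanen} give conditions under which clustering preserves identifiability. The reduction to three variables used by L2C is due to Yvernes et al.\ \cite{yvernes}. Their theorem concerns which rules of the calculus apply, and our results do not conflict with it. We bound how many variables must be observed together to evaluate the resulting effect.

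\textbf{Techniques.} Lemma~\ref{lem:decay} is Dobrushin's induction for polymer models \cite{dob96}, carried out in a weighted Fourier algebra in the spirit of \cite{israel}. The final coupling in Theorem~\ref{thm:local} is a standard comparison argument \cite{dob70}. Hiding a bit in a long parity is folklore, but a parity does not survive constant noise. To protect it we use majority restoration \cite{neumann} and the sign symmetry of synchronization problems \cite{abbe}. Layers of logarithmic width appear in the broadcasting results of \cite{makur}, and property (P) in Theorem~\ref{thm:linear} resembles the range detectors of \cite{gal}.

To our knowledge, neither a local guarantee for all identifiable effects with unbounded districts, nor a linear lower bound under both bounded degree and uniform positivity, was previously known.

\section{Preliminaries}

\subsection{Notation}

The observed variables $V_j\in\{-1,1\}$ are indexed by a set $\V$ of size $n$. For $A\subseteq\V$ let $\chi_A(v)=\prod_{j\in A}v_j$. Every function of $v$ has a unique expansion $f=\sum_A\hat f(A)\chi_A$, and $\chi_A\chi_B=\chi_{A\triangle B}$. We say that $A$ \emph{occurs} in $f$ if $\hat f(A)\ne0$.

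\subsection{Micro-Level Models}

Let $\G$ be an acyclic directed mixed graph (ADMG) on $\V$, and let $\G[T]$ be the subgraph induced by $T$. Degree, distance, and connectedness refer to the skeleton, in which edges of both kinds count. A \emph{district} is a component with respect to bidirected edges alone. Our lower bounds use maximal ancestral graphs (MAGs) \cite{mag}, the class on which L2C operates.

\begin{definition}[Model of strength $\theta$]
A model on $\G$ has independent latent variables $U$, and any two children of the same latent variable are joined by a bidirected edge. Each $V_j$ is drawn with a mean $f_j$ that depends on its observed and latent parents. For $0<\theta<1$, the model has strength $\theta$ if $|f_j|\le\theta$ everywhere, for all $j$.
\end{definition}

This is a uniform positivity condition: given its causes, each variable takes each value with probability at least $(1-\theta)/2$. For $T\subseteq\V$ put
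\[
Z_T(v)=\E_U\prod_{j\in T}(1+v_jf_j).
\]
Then $P(v)=2^{-n}Z_\V(v)$. Since the latent variables are independent, $Z_T$ is the product of $Z_S$ over the districts $S$ of $\G[T]$. Given a topological order of $\G[T]$, define the \emph{factors} $c_j$ of $T$ by
\begin{equation}\label{eq:factors}
1+c_j=Z_{T_{\le j}}/Z_{T_{<j}},\qquad\text{so that}\qquad Z_T=\prod_{j\in T}(1+c_j).
\end{equation}
The vertex $j$ has no child in $T_{\le j}$. Hence $c_j=v_jh_j$, where $h_j$ depends neither on $v_j$ nor on later vertices of $T$. In particular, $j$ is the last element of $A\cap T$ for every $A$ that occurs in $c_j$. When $T=\V$, the function $h_j$ is the conditional mean of $V_j$ given the earlier variables.

\subsection{Macro-Level Effects}

Let $\mathbf X,\mathbf Y\subseteq\V$ be disjoint, for instance unions of clusters. As in \cite{l2c}, the \emph{macro effect} is $P(\mathbf y\mid do(\mathbf x))$. Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors in $\G[\V\setminus\mathbf X]$. All observed parents of $\mathbf D$ lie in $\mathbf D\cup\mathbf X$, so
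\begin{equation}\label{eq:do}
P(v_{\mathbf D}\mid do(\mathbf x))=2^{-|\mathbf D|}Z_{\mathbf D}(v_{\mathbf D},\mathbf x).
\end{equation}
For single variables we write $\tau=P(Y=1\mid do(X=1))-P(Y=1\mid do(X=-1))$.

A vertex $j\in T$ is \emph{fixable} if, in $\G[T]$, no other vertex of its district is a descendant of $j$. A set is \emph{reachable} if it arises from $\V$ by deleting fixable vertices one at a time.

\begin{theorem}[Fixing criterion \cite{nested}]\label{thm:fix}
The effect $P(\mathbf y\mid do(\mathbf x))$ is identifiable in $\G$ if and only if every district of $\G[\mathbf D]$ is reachable.
\end{theorem}

\begin{definition}[Local discrepancy]
For two models $\cM,\cM'$ on $\G$, let $\eta_k$ be the maximum of $|\E\chi_A-\E'\chi_A|$ over all $A$ contained in a connected set of at most $k$ vertices.
\end{definition}

Primes always refer to $\cM'$. Note that $\eta_k=0$ exactly when the two models have equal marginals on all these connected sets.

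\section{Method}

The upper bound has two stages. We pass from local marginals to the factors of $\V$, and from those to the factors of any reachable set. The lower bounds share one construction, given in Section~\ref{sec:hide}.

For $d\ge2$ define
\[
\lambda=\frac1{2d},\qquad K=\eu^4\lambda^{-2},\qquad \theta_0(d)=(128\,d^4K^2)^{-(2d+2)}.
\]
In Sections~\ref{sec:input} and~\ref{sec:fixing}, $\G$ is connected with degree at most $d$, and $\cM,\cM'$ have strength $\theta\le\theta_0(d)$. We fix $k\ge1$ and put
\[
M=\theta^{-1/(2d+2)}\ge128\,d^4K^2,\qquad \beta=\eta_k+M^{-k}.
\]

\subsection{From Local Marginals to Factors}\label{sec:input}

Let $t_j(A)$ be the minimum of $|N|-1$ over connected sets $N\supseteq A\cup\{j\}$, so that $|A\setminus\{j\}|\le t_j(A)$. For $b\ge1$ define the norm rooted at $j$ by
\[
\|f\|_{j,b}=\sum_A|\hat f(A)|\,b^{\,t_j(A)}.
\]
It increases with $b$ and is unchanged by multiplication by $v_j$. It is submultiplicative, because two connected sets with a common vertex have a connected union. For the same reason, if a connected set $N$ contains $j,j_1,\dots,j_m$, then
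\begin{equation}\label{eq:glue}
\|g_1\cdots g_m\|_{j,b}\le b^{|N|-1}\prod_{l=1}^m\|g_l\|_{j_l,b}.
\end{equation}
At most $d^{2t}$ connected sets of size $t+1$ contain $j$, since each is traced by a walk of length $2t$ from $j$.

\begin{lemma}[Decay of factors]\label{lem:decay}
For all $S\subseteq\V$ and $j\notin S$, we have $\|Z_{S\cup\{j\}}/Z_S-1\|_{j,M}\le1/10$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. Expand the product defining $Z_{S\cup\{j\}}$ as a sum over subsets. Group the subsets containing $j$ by the bidirected component $F$ of $j$ in the subset. This gives
\[
\frac{Z_{S\cup\{j\}}}{Z_S}-1=\sum_F w_F\,\frac{Z_{S\setminus F^+}}{Z_S},\qquad w_F=\E_U\prod_{i\in F}v_if_i,
\]
where $F^+$ is $F$ together with its bidirected neighbors.

Let $N$ be $F$ together with all its neighbors. It is connected, and $|N|\le(d+1)|F|$. The function $w_F$ depends only on $v_N$ and is bounded by $\theta^{|F|}$, so its coefficients have absolute sum at most $2^{|N|}\theta^{|F|}$. The ratio $Z_{S\setminus F^+}/Z_S$ telescopes into at most $|N|$ terms $Z_{S'\setminus\{i\}}/Z_{S'}$ with $i\in N\cap S'$ and $S'\subseteq S$. By induction and the geometric series, each term has $\|\cdot\|_{i,M}\le10/9\le2$. By \eqref{eq:glue}, the summand for $F$ has norm at most
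\[
\theta^{|F|}(4M)^{(d+1)|F|}=(4/M)^{(d+1)|F|}.
\]
Since $d^2(4/M)^{d+1}\le1/11$, the sum over $F$ is at most $\sum_{m\ge1}11^{-m}=1/10$.
\end{proof}

\begin{lemma}[Local marginals control the factors of $\V$]\label{lem:input}
For any topological order of $\G$ and any $j$, the factors of $\V$ satisfy $\|c_j-c'_j\|_{j,K}\le2\beta^{1/4}$.
\end{lemma}

\begin{proof}
Number the vertices $1,\dots,n$ in this order and let $q=h_j-h'_j$. It suffices to bound $\|q\|_{j,K}$.

First, we bound $q$ in mean square. As $q$ depends only on earlier variables, $\E[(V_j-h_j)q]=0=\E'[(V_j-h'_j)q]$. Hence
\[
\E q^2=(\E-\E')\bigl[(V_j-h'_j)q\bigr].
\]
By Lemma~\ref{lem:decay}, the function in brackets has $\|\cdot\|_{j,M}\le1/2$. The sets with $t_j(A)<k$ contribute at most $\eta_k/2$. The remaining coefficients have absolute sum at most $M^{-k}/2$, and so contribute at most $M^{-k}$. Thus $\E q^2\le\beta$.

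Second, we choose a basis adapted to $\cM$. Put $\sigma_i=(1-h_i^2)^{1/2}$, $\phi_i=(v_i-h_i)/\sigma_i$, and $\phi_B=\prod_{i\in B}\phi_i$. Given the earlier variables, $\phi_i$ has mean $0$ and variance $1$. Integrating the variables from last to first shows that the $\phi_B$ are orthonormal under $P$. We can therefore write $q=\sum_B\alpha_B\phi_B$ over $B\subseteq[1,j-1]$, with $|\alpha_B|\le\beta^{1/2}$. The binomial series gives $\|\sigma_i^{\pm1}\|_{i,M}\le100/99$, and hence
\begin{equation}\label{eq:basis}
\|h_i\|_{i,M}+\|\sigma_i\|_{i,M}\le2,\qquad\|\phi_i\|_{i,M}\le2.
\end{equation}

Third, we show that the $\alpha_B$ decay. We change basis one vertex at a time. At stage $i=n,\dots,0$, the function $q$ is a combination of the monomials $\chi_{B\cap[1,i]}\,\phi_{B\setminus[1,i]}$. Give such a monomial the price
\[
\pi_i(B)=2^{|B\cap[1,i]|}(M/2)^{t_j(B)},
\]
and let the cost of a combination be the sum of its absolute coefficients times their prices. At stage $n$ the cost is at most $\|q\|_{j,M}\le1$. To reach stage $i-1$, leave the monomials with $i\notin B$ unchanged. In the others, replace the factor $v_i$ by $h_i+\sigma_i\phi_i$, and expand $h_i$ and $\sigma_i$ in characters $\chi_C$ with $C\subseteq[1,i-1]$. Each resulting index $B'$ lies in $B\cup C$. Since $i\in B$ and $|C|\le t_i(C)$,
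\[
\pi_{i-1}(B')\le\tfrac12\,2^{|C|}(M/2)^{t_i(C)}\pi_i(B)\le\tfrac12M^{t_i(C)}\pi_i(B).
\]
By \eqref{eq:basis} the cost does not increase. At stage $0$ we obtain $|\alpha_B|\le(M/2)^{-t_j(B)}$.

Finally, the geometric mean of the two bounds gives $|\alpha_B|\le\beta^{1/4}(M/2)^{-t/2}$, where $t=t_j(B)$. By \eqref{eq:glue} and \eqref{eq:basis}, $\|\phi_B\|_{j,K}\le(2K)^t$. At most $(2d^2)^t$ sets $B\not\ni j$ have a given $t$, so
\[
\|q\|_{j,K}\le\beta^{1/4}\sum_{t\ge0}\Bigl(\frac{4d^2K}{\sqrt{M/2}}\Bigr)^t\le2\beta^{1/4}.\qedhere
\]
\end{proof}

\subsection{From Factors to Reachable Sets}\label{sec:fixing}

A reachable set may be obtained only after about $n$ deletions, so we cannot afford to lose a constant factor at each one. We use a norm in which every vertex not yet deleted holds a reserve, concentrated near that vertex. Deleting a vertex spends its own reserve and no other.

\begin{lemma}[Stability at every depth]\label{lem:fixing}
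Let $S$ be reachable, with any topological order, and let $o\in S$. The factors of $S$ satisfy $\max_v|c_o-c'_o|\le5\eu^4\beta^{1/4}$.
\end{lemma}

\begin{proof}
Call a nonnegative weight $\omega$ on subsets of $\V$ \emph{moderate} if
\[
\omega(A\triangle C)\le K^{t_j(C)}\omega(A)\qquad\text{for all $A$, $C$, and $j\in A$.}
\]
Write $|f|_\omega=\sum_A\omega(A)|\hat f(A)|$ and $\Lambda_T=\log Z_T-\log Z'_T$.

First, we compare $\Lambda_T$ with the factors of $T$, for any $T$ and any topological order. Let $\delta_j=c_j-c'_j$. Then
\[
\log(1+c_j)-\log(1+c'_j)=\delta_j(1+g_j),\qquad g_j=\int_0^1(1+c'_j+s\delta_j)^{-1}\,ds-1.
\]
Lemma~\ref{lem:decay} and the geometric series give $\|g_j\|_{j,K}\le1/9$. Every set occurring in $\delta_j$ contains $j$, so $|\delta_jg_j|_\omega\le|\delta_j|_\omega/9$ for moderate $\omega$. No set $A$ occurs in two different $\delta_j$, because $j$ must be the last element of $A\cap T$. As $\Lambda_T=\sum_j\delta_j+\sum_j\delta_jg_j$, we get
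\begin{equation}\label{eq:equiv}
\tfrac89\sum_{j\in T}|\delta_j|_\omega\le|\Lambda_T|_\omega\le\tfrac{10}9\sum_{j\in T}|\delta_j|_\omega.
\end{equation}

Second, we choose the weights. With the convention $\lambda^{\dist(\emptyset,i)}=0$, let
\[
\omega_T(A)=\lambda^{\dist(A,o)}\prod_{i\in T}\bigl(1+2\lambda^{\dist(A,i)}\bigr).
\]
For every vertex $a$ we have $\sum_i\lambda^{\dist(a,i)}\le\sum_{r\ge0}(d\lambda)^r=2$. Adding one vertex to $A$ therefore multiplies the product over $T$ by at most $\eu^4$, and removing a vertex cannot increase it. If $j\in A$, passing from $A$ to $A\triangle C$ adds at most $t_j(C)$ vertices and lowers the distance to any given vertex by at most $t_j(C)$. Since $K=\eu^4\lambda^{-2}$, both $\omega_T$ and $\omega_T\,\lambda^{\dist(\cdot,u)}$ are moderate, for all $T$ and all vertices $u$.

Third, we prove that
\begin{equation}\label{eq:mono}
|\Lambda_{T\setminus\{u\}}|_{\omega_{T\setminus\{u\}}}\le|\Lambda_T|_{\omega_T}\qquad\text{whenever $u$ is fixable in $T$.}
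\end{equation}
Order $\G[T]$ topologically with all non-descendants of $u$ before $u$. Then $u$ is last in its district, and factorization over districts gives $Z_T/Z_{T\setminus\{u\}}=1+c_u$. Hence $\Lambda_{T\setminus\{u\}}=\Lambda_T-\delta_u(1+g_u)$. Put $\omega=\omega_{T\setminus\{u\}}$ and $\tilde\omega=\omega\,\lambda^{\dist(\cdot,u)}$, so that $\omega_T=\omega+2\tilde\omega$. The weights $\omega$ and $\tilde\omega$ agree on sets containing $u$. Applying \eqref{eq:equiv} with $\tilde\omega$,
\[
|\delta_u(1+g_u)|_\omega\le\tfrac{10}9|\delta_u|_\omega=\tfrac{10}9|\delta_u|_{\tilde\omega}\le\tfrac54|\Lambda_T|_{\tilde\omega}.
\]
Therefore $|\Lambda_{T\setminus\{u\}}|_\omega\le|\Lambda_T|_\omega+2|\Lambda_T|_{\tilde\omega}=|\Lambda_T|_{\omega_T}$, which is \eqref{eq:mono}.

Fourth, we bound the two ends of a deletion sequence from $\V$ to $S$. For $A\ni j$, moderation gives
\[
\omega_\V(A)\le K^{t_j(A)}\omega_\V(\{j\})\le K^{t_j(A)}\eu^4\lambda^{\dist(j,o)}.
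\]
By \eqref{eq:equiv} and Lemma~\ref{lem:input},
\[
|\Lambda_\V|_{\omega_\V}\le\tfrac{10}9\sum_j\eu^4\lambda^{\dist(j,o)}\cdot2\beta^{1/4}\le\tfrac{40}9\eu^4\beta^{1/4}.
\]
On sets containing $o$ we have $\omega_S\ge1$. For the factors of $S$, \eqref{eq:equiv} and \eqref{eq:mono} now yield
\[
\max_v|\delta_o|\le|\delta_o|_{\omega_S}\le\tfrac98|\Lambda_S|_{\omega_S}\le\tfrac98|\Lambda_\V|_{\omega_\V}\le5\eu^4\beta^{1/4}.\qedhere
\]
\end{proof}

\subsection{Hiding an Effect in Two Clusters}\label{sec:hide}

We build two clusters of the same shape. One is confounded with the treatment and the other is caused by it. A copy of the treatment is encoded in one of them, and the outcome decodes it from products of matching variables. The products do not reveal which cluster holds the copy.

\begin{definition}[Scheme]
A scheme consists of a finite ordered set of \emph{sites} and a nonempty set $\Sigma$ of terminal sites. Each site $a$ has an odd number of \emph{checks}. Each check $e$ of $a$ has a set $I(e)$ of earlier sites as inputs, and we put $\partial e=\{a\}\cup I(e)$. The \emph{length} of the scheme is the least number of checks whose sets $\partial e$ have symmetric difference $\Sigma$.
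\end{definition}

Take independent uniform latent signs $U_X$ and $U_a,W_a$, one pair per site. A set used as a subscript denotes a product, as in $U_\Sigma=\prod_{a\in\Sigma}U_a$. Each occurrence of $\xi$ denotes a new independent sign of mean $\theta$, and $\zeta$ is one more such sign. The models $\cM_0$ and $\cM_1$ share the equations
\begin{gather*}
X=\xi U_X,\qquad A_e=\xi U_{\partial e},\qquad B_e=\xi W_{\partial e},\\
R_a=\xi\,\sgn\sum_{e\text{ of }a}A_eB_eR_{I(e)},\qquad Y=\xi A_*B_*R_\Sigma,
\end{gather*}
and differ only in two:
\[
\begin{array}{lll}
\cM_0:&A_*=\xi U_\Sigma U_X,&B_*=\xi W_\Sigma,\\[2pt]
\cM_1:&A_*=\xi U_\Sigma,&B_*=\xi W_\Sigma\,\zeta X.
\end{array}
\]
Both models have strength $\theta$. Let $\G$ be the union of their graphs. Let $\mathbf A$, $\mathbf B$, and $\mathbf R$ be the clusters of variables named by these letters. Define signs $r_a$ recursively by
\begin{equation}\label{eq:r}
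r_a=\xi\,\sgn\sum_{e\text{ of }a}\xi\,\xi\,r_{I(e)},
\end{equation}
and call $\rho=\E\,r_\Sigma$ the \emph{reliability} of the scheme.

\begin{lemma}[Hidden effect]\label{lem:hide}
The graph $\G$ is a MAG in which $P(y\mid do(x))$ is identified by adjusting for $\mathbf A$. We have $\tau=0$ in $\cM_0$ and $\tau=\theta^4\rho$ in $\cM_1$. If the scheme has length at least $L$, the two models have the same marginal on every set of variables that contains $A_e$ or $B_e$ for fewer than $L$ checks $e$.
\end{lemma}

\begin{proof}
Bidirected edges lie inside $\{X\}\cup\mathbf A$ or inside $\mathbf B$, and the only directed edge into either set is $X\to B_*$. No vertex has a proper ancestor in its own district, so $\G$ is ancestral. In an ancestral graph, an inducing path between nonadjacent vertices is entirely bidirected, and its interior vertices are ancestors of its endpoints \cite{mag}. There is no such path here, so $\G$ is maximal. The set $\mathbf A$ contains no descendant of $X$. Every back-door path from $X$ to $Y$ enters $\mathbf A$ and leaves it through the tail of a directed edge, so $\mathbf A$ blocks it.

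By induction along the sites, $R_aU_aW_a$ satisfies \eqref{eq:r}, with the noise signs of $R_a$, $A_e$, and $B_e$. Put $J=U_X$ in $\cM_0$ and $J=\zeta X$ in $\cM_1$. In both models $Y=\xi\,\xi\,\xi\,J\,r_\Sigma$. Under $do(X=x)$, the mean of $J$ is $0$ in $\cM_0$ and $\theta x$ in $\cM_1$. This gives the two values of $\tau$.

Let $E$ be a set of fewer than $L$ checks. Over $\mathbb F_2$, the indicator of $\Sigma$ is outside the span of the indicators of $\partial e$ for $e\in E$. Some set $\Gamma$ of sites therefore meets $\Sigma$ in an odd number of elements and each of these $\partial e$ in an even number. In $\cM_0$, put $\tilde U_a=JU_a$ and $\tilde W_a=JW_a$ for $a\in\Gamma$, and $\tilde U_a=U_a$, $\tilde W_a=W_a$ otherwise. The new signs are independent and uniform, and they are independent of $J$ and of all noise signs. In terms of them,
\[
A_*=\xi\tilde U_\Sigma,\qquad B_*=\xi\tilde W_\Sigma J,\qquad A_eB_e=\xi\,\xi\,\tilde U_{\partial e}\tilde W_{\partial e}\ \text{ for every }e.
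\]
For $e\in E$ we also have $A_e=\xi\tilde U_{\partial e}$ and $B_e=\xi\tilde W_{\partial e}$. These are the expressions that hold in $\cM_1$, and $(X,J)$ has the same law in both models. The variables $R_a$ and $Y$ use $A_e$ and $B_e$ only through their product. Hence $X,Y,A_*,B_*,\mathbf R$ and $(A_e,B_e)_{e\in E}$ have the same joint law in the two models.
\end{proof}

\section{Theoretical Analysis}

We now prove the upper bound and the three lower bounds.

\subsection{Locality under Weak Mechanisms}

\begin{theorem}[Local marginals determine macro effects]\label{thm:local}
Let $\G$ be an ADMG of degree at most $d$ in which $P(\mathbf y\mid do(\mathbf x))$ is identifiable. For any two models on $\G$ of strength $\theta\le\theta_0(d)$, any $k\ge1$, and any $\mathbf x$,
\[
d_{\mathrm{TV}}\bigl(P(\mathbf Y\mid do(\mathbf x)),\,P'(\mathbf Y\mid do(\mathbf x))\bigr)\le200\,|\mathbf Y|\,\bigl(\eta_k+\theta^{k/(2d+2)}\bigr)^{1/4}.
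\]
\end{theorem}

\begin{example}
If all districts have size at most $s$, each factor of $\V$ involves a connected set of at most $s(d+1)$ vertices. Marginals of that size then determine $P$ exactly, at any strength \cite{tian}. The theorem also covers graphs where this argument gives nothing, such as $V_i\to V_{i+1}$, $V_i\leftrightarrow V_{i+2}$, which has degree $4$ and two districts of size about $n/2$.
\end{example}

Weak mechanisms clearly make an outcome insensitive to distant variables. That alone does not prove the theorem. The nearby mechanisms need not be identifiable, and marginalizing the distant variables can create new confounding. Lemma~\ref{lem:fixing} supplies the missing control.

\begin{proof}
Distinct components of $\G$ are independent under every intervention, so we may assume that $\G$ is connected. Order $\mathbf D$ topologically. By factorization over districts, the factor of $\mathbf D$ at a vertex $o$ equals the factor at $o$ of the district of $\G[\mathbf D]$ containing $o$. This district is reachable by Theorem~\ref{thm:fix}. Lemma~\ref{lem:fixing} gives $|h_o-h'_o|\le\gamma:=5\eu^4\beta^{1/4}$ everywhere.

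By \eqref{eq:factors} and \eqref{eq:do}, the law of $\mathbf D$ under $do(\mathbf x)$ is generated by drawing each $V_o$ in turn with mean $h_o$. Couple the two models optimally at each draw, obtaining vectors $V$ and $V'$. Let $p$ be the largest probability of disagreement at a vertex. For every $o\in\mathbf D$,
\[
\Pr(V_o\ne V'_o)=\tfrac12\E|h_o(V)-h'_o(V')|\le\frac\gamma2+p\sum_A|A|\,|\hat h_o(A)|\le\frac\gamma2+\frac p{10}.
\]
The last step uses $|A|\le t_o(A)\le M^{t_o(A)}$ and Lemma~\ref{lem:decay}. Hence $p\le5\gamma/9\le200\beta^{1/4}$. A union bound over $\mathbf Y$ completes the proof.
\end{proof}

For fixed $d$, an error of $\varepsilon$ per outcome variable requires only $k=O(\log(1/\varepsilon))$. There are at most $n(2d^2)^k$ relevant moments. By Hoeffding's inequality, $O(\varepsilon^{-8}\log(n/\varepsilon))$ samples estimate all of them to within $O(\varepsilon^4)$ with high probability. Any model of strength $\theta$ that fits these estimates is then accurate for all identifiable effects at once. We make no claim about the time needed to find such a model.

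\subsection{Optimality of the Rate}

\begin{theorem}[Matching rate]\label{thm:rate}
For every $\theta\in(0,1)$ and $k\ge1$, there is a MAG of degree $4$ with an identifiable effect and two models of strength $\theta$ that agree on every set of $k$ variables, with $\tau=0$ and $\tau=\theta^{3k+7}$.
\end{theorem}

\begin{example}
For $k=1$ the scheme below has two checks. The product $XA_*A_1A_2$ has mean $\theta^4$ in $\cM_0$ and mean $0$ in $\cM_1$. The product $XB_*B_1B_2$ behaves in the opposite way. Telling the models apart requires a variable from every check.
\end{example}

\begin{proof}
Take sites $1,\dots,L$ with $L=k+1$ and $\Sigma=\{L\}$. Site $i$ has one check, whose only input is $i-1$ (none for $i=1$). Obtaining $\Sigma$ requires all the checks, so the length is $L$. By \eqref{eq:r}, $\rho=\theta^{3L}$. The variable $R_i$ has at most four neighbors, and every other variable has at most three. Lemma~\ref{lem:hide} gives the claim.
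\end{proof}

Thus, for fixed $d\ge4$ and $\theta\le\theta_0(d)$, the size of the marginals needed in the worst case to determine $\tau$ within $\varepsilon$ is $\Theta(\log(1/\varepsilon)/\log(1/\theta))$ as $\varepsilon\to0$.

\subsection{Failure of Locality at Every Strength}

\begin{theorem}[Nonlocal effects]\label{thm:tube}
Let $\theta\in(0,1)$ and $d\ge2000\,\theta^{-6}$. There are $c>0$ and MAGs of degree at most $d$, with arbitrarily large $n$, that have an identifiable effect and two models of strength $\theta$ with the following properties. The models agree on every set of at most $cn/\log n$ variables and on every ball of radius at most $cn/\log n$. In one $\tau=0$, and in the other $\tau\ge\theta^5/2$.
\end{theorem}

\begin{example}
For $\theta=1/2$, every mechanism takes each value with probability between $1/4$ and $3/4$. Local marginals still cannot distinguish no effect from an effect of at least $1/64$, and this gap does not shrink as $n$ grows.
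\end{example}

The signal in Theorem~\ref{thm:rate} fades along the path. We thicken the path into a tube of logarithmic width and restore the signal by majority votes.

\begin{proof}
Let $\Delta$ be the least odd integer with $\Delta\ge400\,\theta^{-6}$, so that $4\Delta\le d$. For every $w=2^l\Delta$, there is a $\Delta$-regular bipartite graph with $w$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$ \cite{mss}. Given $L$, take the least such $w\ge200\,\theta^{-2}\ln(20L/\theta)$.

The sites form layers $1,\dots,L$ of size $w$, and consecutive layers are joined by this bipartite graph. A site has one check for each neighbor in the previous layer, with that neighbor as its only input. Each site of layer $1$ has $\Delta$ checks with no inputs. The set $\Sigma$ consists of one site of layer $L$, chosen below.

Each latent variable has at most $2\Delta$ children, and each $R_a$ has at most $3\Delta$ parents and $\Delta$ children. It follows that the degree is at most $4\Delta$. Moreover $n=Lw(2\Delta+1)+4=O(L\log L)$. The union of layers $m,\dots,L$ meets $\Sigma$ once, and it meets $\partial e$ evenly for every check $e$ outside layer $m$. Obtaining $\Sigma$ thus requires a check from every layer, and the length is at least $L$. A ball of radius $r$ in $\G$ meets at most $2r+1$ layers. If $2r+1<L$, it misses some layer $m$, and the proof of Lemma~\ref{lem:hide} applies with $\Gamma$ the union of layers $m,\dots,L$.

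It remains to bound the reliability. Let $\bar r_i$ be the average of $r_a$ over layer $i$, and regard layer $0$ as having all signs equal to $1$. Condition on the layers before $i$, and suppose that $\bar r_{i-1}\ge\theta/2$. For $a$ in layer $i$, let $\mu_a$ be the average of $r_b$ over its neighbors $b$ in layer $i-1$. By the singular value bound, the average of $(\mu_a-\bar r_{i-1})^2$ over $a$ is at most $4/\Delta$. Let $S_a$ be the sum in \eqref{eq:r} divided by $\Delta$. It has mean $\theta^2\mu_a$ and variance at most $1/\Delta$. Markov's inequality for $(S_a-\theta^2\bar r_{i-1})^2$ gives
\[
\frac1w\sum_a\Pr(S_a<0)\le\frac{5/\Delta}{(\theta^3/2)^2}\le\frac1{20}.
\]
So $\bar r_i$ has conditional mean at least $0.9\,\theta$. The signs in layer $i$ are conditionally independent. By Hoeffding's inequality, $\bar r_i\ge0.8\,\theta$ except with probability $\exp(-w\theta^2/200)\le\theta/(20L)$. A union bound over the layers gives $\E\bar r_L\ge0.8\,\theta-2\theta/20\ge\theta/2$. Choose as terminal a site of layer $L$ with $\E r_a\ge\theta/2$, and apply Lemma~\ref{lem:hide}.
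\end{proof}

Let $\theta_c(d)$ be the supremum of the strengths at which marginals on connected sets of size $k$ determine every identifiable $\tau$ with an error tending to zero as $k\to\infty$, uniformly over graphs of degree at most $d$. Theorems~\ref{thm:local} and~\ref{thm:tube} give
\[
d^{-O(d)}\le\theta_c(d)\le4\,d^{-1/6}.
\]
Without latent variables, or with bounded districts, the same threshold equals $1$.

\subsection{A Linear Lower Bound}

\begin{theorem}[A constant fraction of all variables]\label{thm:linear}
There are constants $d$ and $\theta<1$, and MAGs of degree at most $d$ with arbitrarily large $n$, with the following properties. The effect of $X$ on $Y$ is identified by adjustment. Two models of strength $\theta$ agree on every set of fewer than $n/72$ variables, while $\tau=0$ in one and $\tau\ge0.99$ in the other.
\end{theorem}

\begin{example}
The clusters $\{X\},\mathbf A,\mathbf B,\mathbf R,\{Y\}$ form an acyclic cluster graph in which $\mathbf A$ is a back-door set. Three representatives per cluster amount to at most $11$ variables. For $n>792$, every choice of representatives has the same law in both models. An estimate of $\tau$ based on all these laws together errs by at least $0.495$ in one of the two.
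\end{example}

The tube loses a logarithm because a single check per layer exposes the encoding. We now let the layers grow geometrically and force a constant fraction of each layer to be used.

\begin{proof}
Level $i=0,\dots,h$ contains $m_i=4\cdot25^i$ candidates. Each candidate of level $i<h$ has three checks, and each check makes $400$ independent uniform draws from level $i+1$. The sites are the candidates of levels $0,\dots,h-1$ that are drawn at most $384$ times, ordered from the deepest level upward. The inputs of a check are the sites that it draws an odd number of times. The set $\Sigma$ is level $0$. The degree of $\G$ is then bounded by an absolute constant. Level $i+1$ receives $1200\,m_i=48\,m_{i+1}$ draws, so at most $m_{i+1}/8$ of its candidates are drawn more than $384$ times.

First, we show that the following holds with probability at least $3/4$.
\begin{itemize}
\item[(P)] For every $i<h$, any collection of at least $m_i/8$ checks of level $i$ draws at least $m_{i+1}/4$ candidates an odd number of times in total.
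\end{itemize}
Fix such a collection and put $N=m_{i+1}$. It makes $s\ge50\,m_i=2N$ draws. By Fourier inversion on $\mathbb F_2^N$, the vector of parities takes any given value with probability at most
\[
2^{-N}\sum_{l=0}^N\binom Nl\Bigl|1-\frac{2l}N\Bigr|^s\le2^{1-N}(1+\eu^{-4})^N\le2^{1-0.973N}.
\]
At most $2^{0.812N}$ vectors have weight below $N/4$. The collection therefore violates (P) with probability at most $2^{1-0.16N}=2^{1-4m_i}$. There are at most $2^{3m_i}$ collections at level $i$, and $\sum_i2^{1-m_i}<1/4$.

Second, (P) forces a large length. Let $E$ be a set of checks of the scheme whose sets $\partial e$ have symmetric difference $\Sigma$. It contains a check of every site of level $0$. Suppose it contains at least $m_i/8$ checks of a level $i\le h-2$. By (P), at least $m_{i+1}/4-m_{i+1}/8$ sites of level $i+1$ are inputs of an odd number of them. Such a site can be canceled only by one of its own checks, so $E$ contains at least $m_{i+1}/8$ checks of level $i+1$. By induction, the length is at least $m_{h-1}/8$. Each site contributes seven observed variables, so $n\le4+7\sum_{i<h}m_i\le9\,m_{h-1}$. Hence the length is at least $n/72$, and $n\to\infty$ with $h$.

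Third, we bound the reliability, averaging over both the draws and the noise. Let $p<1/4$ be a small constant and $\theta=1-2p^2$, so that each noise sign is $-1$ with probability $p^2$. Assign noise signs as in \eqref{eq:r} to all candidates of levels below $h$, whether or not they are sites. No candidate of level $h$ is \emph{bad}. A check is \emph{spoiled} if one of its two noise signs is $-1$ or it draws a bad candidate. A candidate of a level below $h$ is bad if its own noise sign is $-1$ or at least two of its checks are spoiled. By induction, $r_a=1$ for every site that is not bad.

Suppose that at most a fraction $p$ of level $i+1$ is bad. The draws and signs of level $i$ are independent of the deeper levels. Its candidates are therefore bad independently, each with a probability
\[
\nu\le p^2+3(400p+2p^2)^2\le5\cdot10^5p^2.
\]
With $s_i=\lfloor pm_i\rfloor+1$, the probability that more than a fraction $p$ of level $i$ is bad is at most
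\[
\binom{m_i}{s_i}\nu^{s_i}\le(\eu\nu/p)^{s_i}\le(2\cdot10^6p)^{s_i}.
\]
Only $O(\log(1/p))$ levels have $s_i=1$, and after them the $s_i$ increase strictly. For small $p$, the sum of these bounds is thus at most some $\kappa=O(p\log(1/p))$, independent of $h$. Since $pm_0<1$, no site of level $0$ is bad except with probability $\kappa$.

Finally, by Markov's inequality, some outcome of the draws satisfies (P) and has conditional failure probability at most $2\kappa$. Fix this outcome. The resulting scheme has $\rho\ge1-4\kappa$, so $\theta^4\rho\ge0.99$ for small enough $p$. Lemma~\ref{lem:hide} completes the proof.
\end{proof}

The models in the lower bounds are not faithful to $\G$, but assuming faithfulness offers little protection. Both are finite Bayesian networks on a common DAG that includes the latent variables, and the unfaithful parameters of such a network have measure zero \cite{meek}. Each model is therefore a limit of faithful models of strength $\theta$. The error bounds persist under faithfulness, up to an arbitrarily small loss, for every estimate that is continuous in the marginals.

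\section{Conclusion}

We studied how far the passage from local information to macro effects can be taken when latent variables are present. For weak mechanisms it can be completed: every identifiable effect is determined by small connected marginals, at an optimal exponential rate that does not depend on the number of variables. For stronger mechanisms no method can complete it, even with a known sparse MAG, uniform positivity, and a five-cluster adjustment formula. A constant fraction of all variables may then have to be observed together. Several questions remain. Our bounds on $\theta_c(d)$ are far apart, and we do not know whether it decays polynomially in $d$. Our upper bound is proved for binary variables only. It is also open whether the logarithm in Theorem~\ref{thm:tube} can be removed at every strength.

\section*{LLM Usage Disclosure}

This paper, including its constructions and proofs, was produced by a large language model.

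\begin{thebibliography}{99}\small

\bibitem{abbe} E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly, and N.~Srivastava. Group synchronization on grids. \emph{Mathematical Statistics and Learning}, 1, 2018.

\bibitem{anand} T.~V. Anand, A.~H. Ribeiro, J.~Tian, and E.~Bareinboim. Causal effect identification in cluster DAGs. In \emph{AAAI}, 2023.

\bibitem{bhatt20} A.~Bhattacharyya, S.~Gayen, S.~Kandasamy, A.~Maran, and N.~V. Vinodchandran. Learning and sampling of atomic interventions from observations. In \emph{ICML}, 2020.

\bibitem{bhatt22} A.~Bhattacharyya, S.~Gayen, S.~Kandasamy, V.~Raval, and N.~V. Vinodchandran. Efficient interventional distribution learning in the PAC framework. In \emph{AISTATS}, 2022.

\bibitem{budroni} C.~Budroni, N.~Miklin, and R.~Chaves. Indistinguishability of causal relations from limited marginals. arXiv:1607.08540, 2016.

\bibitem{dob70} R.~L. Dobrushin. Prescribing a system of random variables by conditional distributions. \emph{Theory of Probability and Its Applications}, 15, 1970.

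\bibitem{dob96} R.~L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. \emph{AMS Translations, Series 2}, 177, 1996.

\bibitem{ferreira} S.~Ferreira and C.~K. Assaad. Identifying macro causal effects in a C-DMG over ADMGs. arXiv:2504.01551, 2025.

\bibitem{gal} A.~G\'al, K.~A. Hansen, M.~Kouck\'y, P.~Pudl\'ak, and E.~Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. \emph{IEEE Transactions on Information Theory}, 59, 2013.

\bibitem{gordon} S.~L. Gordon, V.~M. Kumar, L.~J. Schulman, and P.~Srivastava. Condition number bounds for causal inference. In \emph{UAI}, 2021.

\bibitem{israel} R.~B. Israel. Banach algebras and Kadanoff transformations. In \emph{Random Fields (Esztergom, 1979)}. North-Holland, 1981.

\bibitem{locals} Zheng Li, H.~Zhang, R.~Wang, R.~Cai, K.~Zhang, and F.~Xie. Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866, 2026.

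\bibitem{l2c} Zongyu Li. From local to cluster: A unified framework for causal discovery with latent variables. arXiv:2604.22416, 2026.

\bibitem{lcs} Z.~Liu, Zheng Li, F.~Xie, Y.~Zeng, H.~Zhang, and K.~Zhang. Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548, 2026.

\bibitem{makur} A.~Makur, E.~Mossel, and Y.~Polyanskiy. Broadcasting on random directed acyclic graphs. \emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem{mss} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Annals of Mathematics}, 182, 2015.

\bibitem{meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{UAI}, 1995.

\bibitem{neumann} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press, 1956.

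\bibitem{nykanen} J.~Nyk\"anen, O.~Tabell, S.~Tikka, and J.~Karvanen. Invariance of clustering operations in causal effect identification. arXiv:2610.03101, 2026.

\bibitem{pearl} J.~Pearl. \emph{Causality}. Cambridge University Press, second edition, 2009.

\bibitem{nested} T.~S. Richardson, R.~J. Evans, J.~M. Robins, and I.~Shpitser. Nested Markov properties for acyclic directed mixed graphs. \emph{Annals of Statistics}, 51, 2023.

\bibitem{mag} T.~Richardson and P.~Spirtes. Ancestral graph Markov models. \emph{Annals of Statistics}, 30, 2002.

\bibitem{schulman} L.~J. Schulman and P.~Srivastava. Stability of causal inference. In \emph{UAI}, 2016.

\bibitem{shpitser} I.~Shpitser and J.~Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{AAAI}, 2006.

\bibitem{tian} J.~Tian and J.~Pearl. A general identification condition for causal effects. In \emph{AAAI}, 2002.

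\bibitem{xie} F.~Xie, Zheng Li, P.~Wu, Y.~Zeng, C.~Liu, and Z.~Geng. Local causal structure learning in the presence of latent variables. In \emph{ICML}, 2024.

\bibitem{yvernes} C.~Yvernes, E.~Devijver, A.~H. Ribeiro, M.~Clausel, and E.~Gaussier. Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. arXiv:2511.01396, 2025.

\end{thebibliography}
\end{document}
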